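# A Short Proof of the Magic Inference Rules for Probabilistic Deduction under Taxonomic Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short and self-contained proof that Lukasiewicz's inference rules SHARPENING, CHAINING, FUSION, and COMBINATION are sound and locally complete. As in the original theorem, the premise is a coherent and consistent biconnected chain of three conjunctive events, together with any taxonomic knowledge-base over conjunctive events. All boundary values of the given intervals are covered, and two misprinted operands of CHAINING are corrected. Apart from a degenerate case, which is settled directly, we reduce the premise to four lines of inequalities that can be solved one after the other. All fourteen bounds are read off from these lines, mostly by substituting an extreme value of a single ratio into a monotone function.

## 1 INTRODUCTION

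Uncertain knowledge often takes the form of intervals for conditional probabilities, accompanied by strict implications between events. Suppose that we have intervals for the conditional probabilities between $A$ and $B$ and between $B$ and $C$, in both directions, and that $C$ implies $A$. We may then ask for the smallest interval that must contain the probability of $C$ given $A$. For given numbers, linear programming answers this question. A locally complete inference rule answers it by a formula in the given bounds.

For logically unrelated events, such rules go back to Dubois, Prade, and Toucas (see [2], [3], and also [1]). Thöne, Güntzer, and Kießling [13] obtained the tight chaining rule for intervals. They start from the bounds for point probabilities in [3] and distinguish eight cases. Heinsohn [6] combined rules of this kind with terminological knowledge. There are also general procedures that generate symbolic bounds for a fixed logical situation (see [4], [5], and [8]).

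Lukasiewicz [10, Theorem 5.2] gave seven rules that are locally complete under every taxonomic knowledge-base over conjunctive events, provided that the premise is coherent and consistent. He named them magic because the origin of their bounds is hard to see. For the proof, he refers to his dissertation [9], and he reports that it takes a huge technical effort. A journal treatment is [11].

In this paper, we prove this theorem in full, without using any result of [9], [10], or [11]. The main idea is to describe the models of the premise once, before looking at any query. When $Pr(A|B)$ and $Pr(C|B)$ are fixed, the probabilities inside $B$ and outside $B$ can be chosen independently. Moreover, after scaling, the choices outside $B$ depend only on the ratio $\rho = Pr(BC)/Pr(AB)$. Since the description is exact, each bound and its tightness come from the same calculation.

The tools are classical: the closure of the models of Horn formulas under intersection [7], the Fréchet bounds for a conjunction, and Fourier–Motzkin elimination [12]. In the upper bound of CHAINING, we also adapt a one-variable maximization from [13].

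Section 2 fixes the notation, and Section 3 shows the idea in an example. Section 4 describes the models of the premise. Section 5 states and proves the rules. Sections 6 and 7 contain a discussion and a summary.

## 2 TECHNICAL PRELIMINARIES

We use the framework of [10]. There is a finite set of *basic events*. A *conjunctive event* is $\bot$, $\top$, or a conjunction of basic events. We write $GH$ for $G \wedge H$ and $\overline G$ for $\neg G$. A *world* is a set of basic events, namely those that are true in it. An *interpretation* $Pr$ is a probability distribution on the worlds. It satisfies the *taxonomic formula* $G \to H$ iff $Pr(G\overline H) = 0$. It satisfies the *probabilistic formula* $(H|G)[p_1,p_2]$ iff $p_1 Pr(G) \le Pr(GH) \le p_2 Pr(G)$.

Models and logical consequence ($\models$) are defined as usual. The models of a set of formulas form a convex set. We write $KB \models_{tight} (H|G)[z_1,z_2]$ iff $z_1$ and $z_2$ are the infimum and the supremum of $Pr(H|G)$ over all models of $KB$ with $Pr(G) > 0$.

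Throughout, $A$, $B$, and $C$ are conjunctive events, not necessarily different, and $KB = TKB \cup PKB$. Here, $TKB$ is any set of taxonomic formulas over conjunctive events, and

$$PKB = \{(B|A)[u_1,u_2],\ (A|B)[v_1,v_2],\ (C|B)[x_1,x_2],\ (B|C)[y_1,y_2]\}$$

with nonempty subintervals of $[0,1]$. We always make the two assumptions of [10]:

- $KB$ is *consistent*: each of $A$, $B$, and $C$ has positive probability in some model.
- $KB$ is *coherent*: for each $(H|G)[p_1,p_2] \in PKB$, we have $p_2 = 0$ iff $TKB \models GH \to \bot$, and $p_1 = 1$ iff $TKB \models G \to H$.

Six Greek letters stand for the statements that $TKB$ entails the following formulas:

| $\alpha$ | $\beta$ | $\gamma$ | $\delta$ | $\varepsilon$ | $\zeta$ |
|---|---|---|---|---|---|
| $ABC \to \bot$ | $C \to A$ | $A \to C$ | $BC \to A$ | $AB \to C$ | $AC \to B$ |

Clearly, $\beta$ implies $\delta$, and $\gamma$ implies $\varepsilon$. Coherence immediately gives:

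$$u_2 = 0 \Leftrightarrow v_2 = 0 \Leftrightarrow \alpha \wedge \varepsilon, \qquad x_2 = 0 \Leftrightarrow y_2 = 0 \Leftrightarrow \alpha \wedge \delta, \tag{1}$$

$$\gamma \wedge \zeta \Rightarrow u_1 = 1 \Rightarrow \zeta, \qquad \beta \wedge \zeta \Rightarrow y_1 = 1 \Rightarrow \zeta, \tag{2}$$

$$v_1 = 1 \Rightarrow \delta, \qquad x_1 = 1 \Rightarrow \varepsilon. \tag{3}$$

We call $KB$ *degenerate* iff $u_2 = 0$ or $x_2 = 0$. By (1), if $KB$ is not degenerate, then $u_2, v_2, x_2, y_2 > 0$, and $\alpha$ excludes each of $\beta$, $\gamma$, $\delta$, and $\varepsilon$.

The *mirror image* of a statement is obtained by the exchanges $A \leftrightarrow C$, $u_i \leftrightarrow y_i$, $v_i \leftrightarrow x_i$, $\beta \leftrightarrow \gamma$, and $\delta \leftrightarrow \varepsilon$. Our assumptions are their own mirror image.

As in [10], an operand of min or max that is followed by conditions in braces is present only if all these conditions hold. We set $c/0 = \infty$ for $c > 0$, and $c/\infty = 0$. For $p \in [0,1]$, let $\hat p = (1-p)/p$. Thus, $\hat p$ decreases with $p$, and $p = 1/(1+\hat p)$.

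## 3 EXAMPLE

In example (h) of [10], we have $TKB = \{C \to A\}$ and

$$(B|A)[.85,.9], \quad (A|B)[.3,.35], \quad (C|B)[.2,.25], \quad (B|C)[.75,.8].$$

Let us measure all probabilities in units of $Pr(AB)$, so that $BC$ has size $\rho$. The two middle formulas give $\rho \ge .2/.35 = 4/7$. By the two outer formulas, $A\overline B$ has size at most $3/17$, while $\overline B C$ has size at least $\rho/4$. Since $\overline B C$ lies inside $A\overline B$, we get $\rho \le 12/17$.

Here, $Pr(C|AB) = \rho$, which explains the interval $[0.57, 0.71]$ listed in [10]. At $\rho = 4/7$, the least value of $Pr(C|A)$ is $(4/7+1/7)/(1+3/17) = 17/28$. At $\rho = 12/17$, its value is $(12/17+3/17)/(1+3/17) = 3/4$. These are the bounds $[0.61, 0.75]$ of CHAINING.

## 4 THE MODELS OF THE PREMISE

A *cell* is a conjunction of $A$ or $\overline A$, $B$ or $\overline B$, and $C$ or $\overline C$, other than $\overline A\,\overline B\,\overline C$. The formulas of $PKB$ and all our queries depend only on the proportions between the probabilities of the seven cells. We first show that $TKB$ restricts these proportions only through $\alpha, \ldots, \zeta$.

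**Lemma 4.1** *Nonnegative weights on the cells, not all zero, are proportional to the cell probabilities of a model of $KB$ iff they satisfy the inequalities of $PKB$ and give weight zero to $G\overline H$ for each of the six tabulated formulas $G \to H$ that $TKB$ entails.*

**Proof.** Necessity is clear. For sufficiency, call a world *admissible* iff it satisfies all implications in $TKB$. It is enough to find an admissible world in each cell of positive weight, since we can then put the weights on these worlds and normalize.

The cells $ABC$, $\overline A BC$, $AB\overline C$, and $A\overline B C$ contain an admissible world unless $\alpha$, $\delta$, $\varepsilon$, and $\zeta$, respectively, holds. In that case, their weight is zero.

Every other cell has the form $E\,\overline G\,\overline H$, where $(E,G,H)$ is a permutation of $(A,B,C)$. Suppose that its weight is positive. Then $TKB$ entails neither $E \to G$ nor $E \to H$. Indeed, an entailed implication between $A$ and $C$ is $\beta$ or $\gamma$, and one that involves $B$ gives a lower bound 1 in $PKB$ by coherence. Either would force weight zero.

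Hence, there are admissible worlds $w$ in $E\overline G$ and $w'$ in $E\overline H$. A conjunctive event is true in $w \cap w'$ iff it is true in both $w$ and $w'$. Therefore, $w \cap w'$ is admissible and lies in $E\,\overline G\,\overline H$. □

For the rest of this section, $KB$ is not degenerate. A model is *regular* iff $Pr(AB) > 0$ and $Pr(BC) > 0$. Its *parameters* are

$$v = Pr(A|B), \quad x = Pr(C|B), \quad t = Pr(AC|B), \quad m = \frac{Pr(A\overline B)}{Pr(AB)}, \quad s = \frac{Pr(A\overline B C)}{Pr(AB)}.$$

We write $\rho = x/v$, and we define the constants

$$\lambda = \max(0,\ 1\{\varepsilon\},\ \hat u_2/\hat y_1\{\gamma, y_1 > u_2\}), \qquad \mu = \min(\infty,\ 1\{\delta\},\ \hat u_1/\hat y_2\{\beta, u_1 > y_2\}).$$

The mirror image of $\lambda$ is $1/\mu$. By (2), $\beta$ and $u_1 > y_2$ together imply $u_1 < 1$. Thus, $\mu > 0$, and likewise $\lambda < \infty$.

**Theorem 4.2** *Let $KB$ be coherent, consistent, and not degenerate. The parameters of its regular models are exactly the real solutions of*

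$$v, x > 0, \quad v_1 \le v \le v_2, \quad x_1 \le x \le x_2, \quad \lambda \le \rho \le \mu, \quad v + x \le 1 \text{ if } \alpha, \tag{P}$$

$$\max(0,\ v+x-1,\ x\{\delta\},\ v\{\varepsilon\}) \le t \le \min(v,\ x,\ 0\{\alpha\}), \tag{T}$$

$$\max(\hat u_2,\ \rho\hat y_2\{\beta\}) \le m \le \min(\hat u_1,\ \rho\hat y_1\{\gamma\}), \tag{M}$$

$$\max(0,\ \rho\hat y_2\{\beta\},\ m\{\gamma\}) \le s \le \min(m,\ \rho\hat y_1,\ 0\{\zeta\}). \tag{S}$$

*Line (P) has a solution, and each later line has a solution for every solution of the lines before it.*

**Proof.** Let $n = Pr(\overline B C)/Pr(AB)$. In units of $Pr(B)$, the cells have the following weights:

| $ABC$ | $AB\overline C$ | $\overline A BC$ | $\overline A B\overline C$ | $A\overline B C$ | $A\overline B\,\overline C$ | $\overline A\,\overline B C$ |
|---|---|---|---|---|---|---|
| $t$ | $v-t$ | $x-t$ | $1-v-x+t$ | $vs$ | $v(m-s)$ | $v(n-s)$ |

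By Lemma 4.1, such weights come from a regular model iff $v \in [v_1,v_2]$ and $x \in [x_1,x_2]$ are positive, (T) holds, and

$$\hat u_2 \le m \le \hat u_1, \qquad \rho\hat y_2 \le n \le \rho\hat y_1, \qquad \max(0, n\{\beta\}, m\{\gamma\}) \le s \le \min(m, n, 0\{\zeta\}).$$

A variable can be given a value iff none of its lower bounds exceeds one of its upper bounds. We use this four times.

- Eliminating $n$ leaves (S) and $\hat u_2 \le m \le \hat u_1$.
- Eliminating $s$ then leaves (M). The operand $0\{\zeta\}$ adds nothing, by (2).
- Eliminating $m$ leaves $\rho\hat y_2 \le \hat u_1$ if $\beta$, and $\hat u_2 \le \rho\hat y_1$ if $\gamma$.
- Eliminating $t$ leaves $\rho \le 1$ if $\delta$, $\rho \ge 1$ if $\varepsilon$, and $v + x \le 1$ if $\alpha$.

Under $\beta$, we have $\rho \le 1$, so $\rho\hat y_2 \le \hat u_1$ is automatic unless $u_1 > y_2$. The mirror image of this remark applies to $\gamma$. Hence, exactly (P) remains.

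To solve (P), average three models to get one in which $A$, $B$, and $C$ all have positive probability. If it is regular, we are done. Otherwise, by symmetry, we may assume $Pr(AB) = 0$, so that $u_1 = v_1 = 0$.

If $\delta$ fails, then $\mu = \infty$. Take a positive $x \in [x_1,x_2]$, with $x < 1$ if $\alpha$ holds, which is possible by (3). Then every small $v > 0$ solves (P). If $\delta$ holds, then also $Pr(BC) = 0$. Hence, $x_1 = y_1 = 0$ and $\lambda \le 1 = \mu$, and every small $v = x > 0$ solves (P). □

From now on, inf and sup range over the solutions of these four lines. Let

$$R = x_2/v_1, \qquad d = v_1 + x_1 - 1, \qquad \rho_1 = \inf \rho, \qquad \rho_2 = \sup \rho.$$

**Lemma 4.3** *Under the assumptions of Theorem 4.2, the following holds.*

*a) $\inf v = \max(v_1, x_1/\mu)$ and $\sup v = \min(v_2,\ x_2/\lambda,\ 1-x_1\{\alpha\})$.*

*b) If $\alpha$ holds, then $\rho_2 = \min(x_2, 1-v_1)/v_1$. Otherwise, $\rho_2 = \min(R,\mu)$. Under $\delta$, we have $\rho_1 = \max(x_1/v_2, 1\{\varepsilon\})$. Under $\varepsilon$, we have $\rho_2 = \min(R, 1\{\delta\})$.*

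*c) $\inf t = \max(0,\ d,\ x_1\{\delta\},\ v_1\{\varepsilon\})$, and*

$$K := \inf t/v = \max(0,\ d/v_1\{d > 0\},\ x_1/v_2\{\delta\},\ 1\{\varepsilon\}),$$

$$L := \inf t/x = \max(0,\ d/x_1\{d > 0\},\ v_1/x_2\{\varepsilon\},\ 1\{\delta\}).$$

*Moreover, $K$ and $L$ are approached along one and the same sequence of solutions.*

**Proof.** a) Eliminate $x$ from $\max(x_1, \lambda v) \le x \le \min(x_2, \mu v, 1-v\{\alpha\})$, noting that $\lambda = 0$ under $\alpha$. The requirement $v, x > 0$ can only remove the endpoints 0 and 1 from the resulting interval.

b) Under $\alpha$, the stated value is clearly an upper bound. If $v_1 > 0$, it is attained at $v = v_1$ and $x = \min(x_2, 1-v_1)$. If $v_1 = 0$, let $v$ tend to 0 in any solution of (P). Without $\alpha$, the range of $\rho$ is the nonempty intersection of $[\lambda,\mu]$ with an interval whose ends are $x_1/v_2$ and $R$. Under $\delta$, we have $\lambda \le \mu \le 1$, and so $\lambda = \max(0, 1\{\varepsilon\})$. The last claim is the mirror image of the preceding one.

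c) By (P) and (T), every operand is a lower bound. For instance, $t/v \ge 1 - (1-x)/v \ge d/v_1$ if $d > 0$. It remains to approach these bounds.

Under $\delta$, we have $t = x$. Thus, $t/x$ is constantly 1, $K = \rho_1$, and $\inf t = \max(x_1, \lambda v_1)$ by the mirror image of a). With $\lambda$ and $\rho_1$ from b), each of these values is a listed operand. The case $\varepsilon$ is the mirror image.

If both fail, then $\lambda = 0$, $\mu = \infty$, and $v_1, x_1 < 1$ by (3). For $d > 0$, take $(v,x,t) = (v_1,x_1,d)$; here, $\alpha$ fails because (P) is solvable. For $d \le 0$, line (P) has a solution with $v + x \le 1$, and we take $t = 0$. □

## 5 THE INFERENCE RULES

The following is Theorem 5.2 of [10]. The two operands marked with $\dagger$ are corrected, as explained in Section 6.

**Theorem 5.1** *Let $KB = TKB \cup PKB$ be as in Section 2. That is, $KB$ is coherent and consistent, and all its formulas are over conjunctive events.*

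SHARPENING:

*a) $KB \models_{tight} (B|A)[z_1,z_2]$ with*

$$z_1 = \max(u_1,\ \tfrac{v_1y_1}{v_1y_1 + x_2(1-y_1)}\{\gamma, v_1y_1 > 0\},\ y_1\{\gamma,\delta\}),$$

$$z_2 = \min(u_2,\ \tfrac{v_2y_2}{v_2y_2 + x_1(1-y_2)}\{\beta, v_2y_2 > 0\},\ y_2\{\beta,\varepsilon\}).$$

*b) $KB \models_{tight} (A|B)[z_1,z_2]$ with*

$$z_1 = \max(v_1,\ x_1\{\delta\},\ \tfrac{u_1x_1(1-y_2)}{y_2(1-u_1)}\{\beta, 1 > u_1 > y_2 > 0\}),$$

$$z_2 = \min(v_2,\ x_2\{\varepsilon\},\ \tfrac{u_2x_2(1-y_1)}{y_1(1-u_2)}\{\gamma, y_1 > u_2\},\ 1-x_1\{\alpha\}).$$

CHAINING: *$KB \models_{tight} (C|A)[z_1,z_2]$ with*

$$\begin{aligned} z_1 = \max(&0,\ (u_1 - \tfrac{u_1}{v_1} + \tfrac{u_1x_1}{v_1})^\dagger\{v_1+x_1 > 1\},\ \tfrac{u_1x_1}{v_2}\{\delta, v_2 > 0\},\ u_1\{\varepsilon\},\\ &\tfrac{u_1x_1}{v_2y_2}\{\beta, v_2y_2 > 0\},\ \tfrac{u_1}{y_2}\{\beta,\varepsilon, y_2 > 0\},\ 1\{\gamma\}), \end{aligned}$$

$$\begin{aligned} z_2 = \min(&1,\ u_2 - \tfrac{u_2x_2}{v_1} + \tfrac{u_2x_2}{v_1y_1}\{v_1y_1 > 0\},\ \tfrac{u_2x_2}{v_1y_1}\{v_1y_1 > 0\},\\ &\tfrac{x_2}{v_1y_1 + x_2(1-y_1)}\{v_1 > x_2, y_1 > 0\},\ 1 - u_1 + \tfrac{u_1x_2}{v_1}\{v_1 > x_2\},\\ &(\tfrac{u_2}{y_1})^\dagger\{\delta, y_1 > u_2\},\ \tfrac{1-u_1}{1-y_2}\{\beta, u_1 > y_2\},\\ &\tfrac{u_2(1-y_1)\min(x_2,1-v_1)}{v_1y_1}\{\alpha, v_1y_1 > 0\},\\ &\tfrac{(1-y_1)\min(x_2,1-v_1)}{v_1y_1 + (1-y_1)\min(x_2,1-v_1)}\{\alpha, v_1y_1 > 0\},\ 1-u_1\{\alpha\},\\ &u_2\{\zeta\},\ \tfrac{u_2x_2}{v_1}\{\zeta, v_1 > x_2\},\ 0\{\alpha,\zeta\}). \end{aligned}$$

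FUSION:

*a) If $TKB \not\models AC \to \bot$, then $KB \models_{tight} (B|AC)[z_1,z_2]$ with*

$$\begin{aligned} z_1 = \max(&0,\ \max(\tfrac{u_1(x_1+v_1-1)}{u_1(x_1-1)+v_1}, \tfrac{y_1(v_1+x_1-1)}{y_1(v_1-1)+x_1})\{v_1+x_1 > 1\},\\ &\tfrac{x_1u_1}{x_1u_1 + v_2(1-u_1)}\{\delta, x_1u_1 > 0\},\ u_1\{\varepsilon\},\\ &\tfrac{v_1y_1}{v_1y_1 + x_2(1-y_1)}\{\varepsilon, v_1y_1 > 0\},\ y_1\{\delta\},\ 1\{\zeta\}), \end{aligned}$$

$$z_2 = \min(1,\ u_2\{\gamma\},\ y_2\{\beta\},\ 0\{\alpha\}).$$

*b) $KB \models_{tight} (AC|B)[z_1,z_2]$ with*

$$z_1 = \max(0,\ x_1+v_1-1,\ x_1\{\delta\},\ v_1\{\varepsilon\}),$$

$$z_2 = \min(v_2,\ x_2,\ \tfrac{u_2x_2(1-y_1)}{y_1(1-u_2)}\{\gamma, y_1 > u_2\},\ \tfrac{v_2y_2(1-u_1)}{u_1(1-y_2)}\{\beta, u_1 > y_2\},\ 0\{\alpha\}).$$

COMBINATION:

*a) If $TKB \not\models AB \to \bot$, then $KB \models_{tight} (C|AB)[z_1,z_2]$ with*

$$z_1 = \max(0,\ 1 - \tfrac{1}{v_1} + \tfrac{x_1}{v_1}\{v_1+x_1 > 1\},\ \tfrac{x_1}{v_2}\{\delta, v_2 > 0\},\ 1\{\varepsilon\}),$$

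$$z_2 = \min(1,\ \tfrac{x_2}{v_1}\{v_1 > x_2\},\ \tfrac{y_2(1-u_1)}{u_1(1-y_2)}\{\beta, u_1 > y_2\},\ 0\{\alpha\}).$$

*b) $KB \models_{tight} (AB|C)[z_1,z_2]$ with*

$$\begin{aligned} z_1 = \max(&0,\ \tfrac{v_1y_1}{x_1} - \tfrac{y_1}{x_1} + y_1\{v_1+x_1 > 1\},\ \tfrac{v_1y_1}{x_2}\{\varepsilon, x_2 > 0\},\ y_1\{\delta\},\\ &\tfrac{u_1x_1}{u_1x_1 + v_2(1-u_1)}\{\beta, u_1x_1 > 0\},\ u_1\{\beta,\varepsilon\}), \end{aligned}$$

$$\begin{aligned} z_2 = \min(&y_2,\ u_2\{\gamma\},\ \tfrac{v_2y_2}{x_1}\{x_1 > v_2\},\ \tfrac{u_2v_2}{u_2x_1 + v_2(1-u_2)}\{\gamma, x_1 > v_2 > 0\},\\ &\tfrac{u_2(1-y_1)}{1-u_2}\{\gamma, 1 > u_2\},\ 0\{\alpha\}). \end{aligned}$$

**Proof.** Assume first that $KB$ is not degenerate. By Theorem 4.2, it has a regular model $Pr_0$. Every model $Pr$ is the limit of the regular models $(1-\theta)Pr + \theta Pr_0$ as $\theta \downarrow 0$. Hence, the regular models determine all tight bounds. With $k = t/v$, the seven queries are $Pr(A|B) = v$, $Pr(AC|B) = t$, $Pr(C|AB) = k$, and

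$$Pr(B|A) = \frac{1}{1+m}, \quad Pr(C|A) = \frac{k+s}{1+m}, \quad Pr(B|AC) = \frac{k}{k+s}, \quad Pr(BC|A) = \frac{k}{1+m},$$

where the last one is the mirror image of COMBINATION b).

A monotone function of a minimum or maximum can be evaluated operand by operand. This is how the expressions below expand into those of the theorem. We read $R\hat y_1$ and $\rho_2\hat y_1$ as $\infty$ when they have the form $\infty \cdot 0$. This is harmless: then $y_1 = 1$, and by (2), the minima in (M) and (S) that contain $\rho\hat y_1$ have another operand 0.

**SHARPENING.** a) By (M),

$$\sup m = \min(\hat u_1,\ \rho_2\hat y_1\{\gamma\}), \qquad \inf m = \max(\hat u_2,\ \rho_1\hat y_2\{\beta\}).$$

By Lemma 4.3 b), we may insert $\rho_2 = \min(R, 1\{\delta\})$ and $\rho_1 = \max(x_1/v_2, 1\{\varepsilon\})$. Applying $m \mapsto 1/(1+m)$ gives $z_1$ and $z_2$. The operand $1/(1+R\hat y_1)$ is 0 if $v_1y_1 = 0$, and may then be omitted.

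b) This is Lemma 4.3 a), with $\lambda$ and $\mu$ written out.

**CHAINING, lower bound.** We always have $Pr(C|A) \ge u_1k$. Under $\beta$, we have $k = \rho$ and $s \ge \rho\hat y_2$, and so $Pr(C|A) \ge u_1\rho/y_2$. If $\gamma$ fails, the larger of the applicable bounds is approached by taking the least $s$ in (S) and letting $m$ tend to $\hat u_1$. If $\gamma$ holds, then $Pr(C|A) = 1$. Thus, the infimum is

$$\max(u_1K,\ u_1\rho_1/y_2\{\beta\},\ 1\{\gamma\}),$$

which is $z_1$ by Lemma 4.3 b) and c).

**CHAINING, upper bound.** Fix a solution of (P). The best choices in (T) and (S) are $k = \min(1, \rho, 0\{\alpha\})$ and $s = \min(m,N)$, where $N = \min(\rho\hat y_1, 0\{\zeta\})$. Since $k \le 1$, the function

$$m \mapsto \frac{k + \min(m,N)}{1+m}$$

is nondecreasing up to $N$ and nonincreasing afterwards. On $[\hat u_2, \hat u_1]$, it is therefore largest at the point nearest to $N$, understood as a limit if this point is $\infty$.

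This point satisfies (M). Indeed, (M) intersects $[\hat u_2, \hat u_1]$ with the interval $J$ defined by $m \ge \rho\hat y_2$ if $\beta$, and $m \le \rho\hat y_1$ if $\gamma$. By (2), $J$ contains $N$. The nearest point lies between $N$ and any solution of (M), and hence in $J$.

According to whether $N$ lies below, in, or above $[\hat u_2, \hat u_1]$, the resulting value is the first, second, or third operand of

$$\Phi(k,N) = \min\Big(u_2(k+N),\ \frac{k+N}{1+N},\ 1 - u_1 + u_1k\Big),$$

where the second operand is 1 for $N = \infty$. In each case, this operand is the least one. To see this, note that the first operand is at most the second iff $N \le \hat u_2$ or $k + N = 0$, while the second is nondecreasing in $N$ and equals the third at $N = \hat u_1$.

The function $\Phi$ is continuous and nondecreasing on $[0,1] \times [0,\infty]$, and $k$ and $N$ are nondecreasing in $\rho$. Hence,

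$$\sup Pr(C|A) = \Phi(k^*,N^*), \quad \text{where } k^* = \min(1, \rho_2, 0\{\alpha\}),\ N^* = \min(\rho_2\hat y_1, 0\{\zeta\}).$$

Table 1 expands this value. We abbreviate $\hat u_1/\hat y_2$ by $q$. In the third row, we use $q\hat y_1 \ge \hat u_1$.

Table 1: The Upper Bound of CHAINING

| Condition | $k$ | $N$ | $\Phi(k,N)$ is the minimum of |
|---|---|---|---|
| none | $\min(1,R)$ | $R\hat y_1$ | $1,\ \ u_2 + u_2R\hat y_1,\ \ \frac{u_2R}{y_1},\ \ \frac{R}{y_1+R(1-y_1)}\{R<1\},\ \ 1-u_1+u_1R\,\{R<1\}$ |
| $\delta$ | $1$ | $\hat y_1$ | $1,\ \ u_2/y_1$ |
| $\beta,\ u_1 > y_2$ | $q$ | $q\hat y_1$ | $(1-u_1)/(1-y_2)$ |
| $\alpha$ | $0$ | $\frac{\min(x_2,1-v_1)}{v_1}\,\hat y_1$ | $u_2N,\ \ N/(1+N),\ \ 1-u_1$ |
| $\zeta$ | $\min(1,R)$ | $0$ | $u_2,\ \ u_2R$ |
| $\alpha,\ \zeta$ | $0$ | $0$ | $0$ |

By Lemma 4.3 b), every row whose condition holds has $k \ge k^*$ and $N \ge N^*$. Moreover, one of these rows has $(k,N) = (k^*,N^*)$:

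- If $\alpha$ and $\zeta$ both fail, it is one of the first three, since $\rho_2 = \min(R,\mu)$.
- If $\alpha$ holds and $\zeta$ fails, it is the fourth.
- If $\zeta$ holds and $\alpha$ fails, it is the fifth, since (2) gives $\mu \ge 1$.
- If both hold, it is the sixth.

Thus, $\Phi(k^*,N^*)$ is the minimum of all applicable entries in the last column. These are the operands of $z_2$. The remaining numerical conditions in $z_2$ only omit entries that are at least 1, and the entry $u_2R$ when it is at least $u_2$.

**FUSION.** a) If $\zeta$ holds, then $\alpha$ fails by the proviso. So $s = 0$, some solution has $k > 0$, and the infimum is 1. Also $z_1 = 1$, since none of its operands exceeds 1.

If $\zeta$ fails, then $\hat u_1, \hat y_1 > 0$ by (2). For fixed $v$, $x$, and $t$, lines (M) and (S) give $\sup s = \min(\hat u_1, \rho\hat y_1) > 0$. In particular, $Pr(AC) > 0$ is possible. Since $k/\rho = t/x$, the infimum of $k/(k+s)$ for these $v$, $x$, and $t$ is

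$$\max\Big(\frac{t/v}{t/v + \hat u_1},\ \frac{t/x}{t/x + \hat y_1}\Big).$$

By the last sentence of Lemma 4.3, the overall infimum is $\max(K/(K+\hat u_1),\ L/(L+\hat y_1))$. Inserting the operands of $K$ and $L$ gives $z_1$.

The supremum is 0 under $\alpha$. If $\alpha$, $\beta$, and $\gamma$ all fail, then $s = 0 < k$ is possible, and the supremum is 1. Under $\gamma$, we have $Pr(B|AC) = 1/(1+m)$ and $\inf m = \max(\hat u_2, \hat y_2\{\beta\})$, because $\beta$ and $\gamma$ together force $\rho = 1$. So the supremum is $\min(u_2, y_2\{\beta\})$. The case $\beta$ is the mirror image.

b) The infimum is given in Lemma 4.3 c). Under $\alpha$, we have $t = 0$. Otherwise, $t = \min(v,x)$ is allowed, and the solutions of (P) are closed under componentwise maxima. By Lemma 4.3 a) and its mirror image,

$$\sup t = \min(\sup v, \sup x) = \min(v_2,\ x_2/\lambda,\ x_2,\ \mu v_2) = z_2.$$

**COMBINATION.** a) The infimum of $k$ is $K = z_1$. Its supremum is $\min(1, \rho_2, 0\{\alpha\}) = z_2$.

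b) We prove the mirror image. We always have $k/(1+m) \ge u_1K$. If $\gamma$ fails, this bound is approached as $k \to K$ and $m \to \hat u_1$. If $\gamma$ holds, then $k = 1$, and the infimum is the lower bound $\ell$ of SHARPENING a). So the infimum is $\max(u_1K, \ell\{\gamma\})$, which is the mirror image of $z_1$.

The supremum is 0 under $\alpha$. Otherwise, take $k = \min(1,\rho)$ and the least $m$ in (M). Since $k = \rho$ under $\beta$, the resulting value is

$$\Psi(k) = \min\Big(u_2k,\ \frac{k}{1 + k\hat y_2}\{\beta\}\Big).$$

This function is continuous and increasing. By part a), the supremum is therefore the minimum of

$$\Psi(1) = \min(u_2, y_2\{\beta\}), \qquad \Psi(R)\,\{R < 1\}, \qquad \Psi(q) = \frac{y_2(1-u_1)}{1-y_2}\,\{\beta, u_1 > y_2\}.$$

This is the mirror image of $z_2$, except that the rule also admits the last operand for $u_1 \le y_2 < 1$. There, it is at least $y_2$ and changes nothing.

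**The degenerate case.** By (1), $\alpha$ holds, $\varepsilon$ means $u_2 = v_2 = 0$, and $\delta$ means $x_2 = y_2 = 0$. At least one of $\varepsilon$ and $\delta$ holds. The provisos of FUSION a) and COMBINATION a) say that $\zeta$ and $\varepsilon$, respectively, fails. Substituting the zeros reduces the rules to

$$(B|A)[u_1,u_2], \qquad (A|B)[v_1,v_2], \qquad (C|A)[\max(0, 1\{\gamma\}),\ \min(1-u_1, 0\{\zeta\})],$$

and to $[0,0]$ in FUSION and COMBINATION. These bounds are sound, since $Pr(ABC) = 0$. For tightness, we use Lemma 4.1, giving weight zero to all cells that are not mentioned.

Let $u_2 > 0$. Then $x_2 = y_2 = 0$, and $\varepsilon$ and $\gamma$ fail. For any positive $u \in [u_1,u_2]$ and $v \in [v_1,v_2]$, put weight $v$ on $AB\overline C$, weight $1-v$ on $\overline A B\overline C$, and weight $v\hat u$ on $A\overline B\,\overline C$. This gives $Pr(B|A) = u$, $Pr(A|B) = v$, $Pr(C|A) = 0$, and $Pr(AB) > 0$. If $\zeta$ fails, the last weight may be put on $A\overline B C$ instead. Then $Pr(C|A) = 1-u$, which can be positive by (2).

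Let $u_2 = 0$. If $\gamma$ fails, weight 1 on $A\overline B\,\overline C$ gives $Pr(C|A) = 0$. If $\zeta$ fails, we obtain $Pr(AC) = Pr(A) > 0$ as follows. For $y_2 = 0$, put weight 1 on $A\overline B C$. For $y_2 > 0$, both $\delta$ and $\beta$ fail. Choose positive $x \in [x_1,x_2]$ and $y \in [y_1,y_2]$ with $y < 1$, which is possible by (2). Put weight $x$ on $\overline A BC$, weight $1-x$ on $\overline A B\overline C$, and weight $x\hat y$ on $A\overline B C$.

Every remaining interval is a single point. It is tight because its conditioning event has positive probability in some model, by consistency or by the models just given. □

## 6 DISCUSSION

The proof shows where the many operands come from. The bounds are simple monotone functions of a few quantities, such as $\rho_1$, $\rho_2$, $K$, and $L$, which are themselves short maxima and minima. In particular, for a nondegenerate premise, the thirteen operands in the upper bound of CHAINING are the expansion of the single value $\Phi(k^*,N^*)$. For logically unrelated events, the middle operand of $\Phi$ gives the term that was found in [13] by maximizing over $Pr(B|A)$. What makes this step work under taxonomic knowledge is that the maximizer automatically satisfies (M).

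The argument needs neither an enumeration of the possible taxonomic situations nor the seven inconsistency conditions of [10, Theorem 5.1]. It also does not presuppose the bounds for point probabilities. We have not had access to the full texts of [9] and [11], so our comparison with the original proof rests on its description in [10].

The two corrections in Theorem 5.1 concern evident misprints in our copy of [10]. Both are necessary for soundness.

- The first marked operand appears there as $u_1 + u_1/v_1 + u_1x_1/v_1$. If all four intervals are $[.9,.9]$, its value is $2.8$.
- The second appears as $u_2/v_1$. Take three different basic events and $TKB = \{BC \to A\}$. Put the weights 4, 1, 16, and 20 on $ABC$, $\overline A B\overline C$, $A\overline B C$, and $A\overline B\,\overline C$, respectively. This gives a model of the coherent premise with $u_i = .1$, $v_i = x_i = .8$, and $y_i = .2$. In this model, $Pr(C|A) = 1/2 = u_2/y_1$, whereas $u_2/v_1 = 1/8$.

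The restriction of $TKB$ to conjunctive events, which is also made in [10], enters only in Lemma 4.1. It cannot be dropped. For three different basic events, let $TKB = \{\overline A B\overline C \to \bot\}$, and let all four intervals be $[.5,.5]$. Then none of $\alpha, \ldots, \zeta$ holds, and FUSION b) gives the upper bound $.5$, although $Pr(AC|B) = 0$ is forced.

## 7 SUMMARY AND CONCLUSIONS

We proved that the rules of [10], with two misprints corrected, are sound and locally complete for all coherent and consistent premises over conjunctive events. Closure under intersection reduces the taxonomic knowledge to six conditions. Outside the degenerate case, four eliminations reduce the premise to the lines (P), (T), (M), and (S), from which all bounds follow by elementary monotonicity arguments. The global incompleteness of iterated inference rules shown in [10] is not affected by our results.
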